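# A Short Proof of the Optimality Gap of RL-QN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RL-QN algorithm of Liu, Xie and Modiano controls a queueing network with unknown dynamics. It learns an optimal policy below a threshold $U$ and follows a known stabilizing policy elsewhere. Their main theorem says that its average backlog exceeds the optimum by an amount exponentially small in $U$. We give a short proof, built on one piecewise Lyapunov function and on counting only the time slots spent in the learning region. The same proof gives the time-average bound that they conjectured. The printed theorem needs two corrections: the exponential rate depends on the network, and the cost of an excursion under the stabilizing policy must enter the bound. We prove the corrected theorem under the original assumptions, and show by two single-queue examples that both corrections are necessary.

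## 1 Introduction

A queueing network is often easy to stabilize without knowing its arrival and service rates. Minimizing its backlog is harder, because the dynamics must be learned and there are infinitely many states.

RL-QN [1] learns a model whose buffers are cut off at a level $U$, and hands control to a stabilizing policy $\pi_0$ when the queues are long. Let $\rho^*$ be the optimal average backlog. Theorem 2 of [1] states that

$$
\lim_{k\to\infty}\mathbb E\big[\text{average backlog in episode }k\big]\le \rho^*+O\big(U^{1+\max\{2\alpha,\gamma\}}e^{-U}\big), \tag{1}
$$

where $\alpha$ and $\gamma$ are growth exponents in the assumptions.

Read literally, (1) is false, for two reasons. First, $e^{-U}$ must be read as $e^{-\theta U}$ with $\theta>0$ depending on the network, which is also what the argument in [1] produces. Second, the assumptions allow $\pi_0$ to be positive recurrent with infinite mean backlog, and then the left side can be infinite. We prove that the gap is

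$$
O\big((U^2+J_U)\,e^{-\theta U}\big),
$$

where $J_U$ bounds the expected backlog accumulated while $\pi_0$ brings the network back to the learning region. This gives (1), with rate $\theta$, whenever the excursion estimate used in [1] is valid. It is valid for the usual stabilizing policies.

### 1.1 Related Work

The only proof of the theorem that we know is the original one [1], which uses twelve lemmas. It splits an episode into interior, boundary and exterior parts, applies the renewal reward theorem, and bounds the stationary mass of the boundary by a recursion over Lyapunov functions. Its comparison with $\rho^*$ also uses a solution of the infinite-state Bellman equation, a drift condition at $U=\infty$, and monotonicity of the corresponding Lyapunov function. We need none of these steps or hypotheses.

Two later papers study similar switching policies. Wigmore, Shrader and Modiano [2] prove strong stability, using a drift condition of the type in Proposition 1(a) below. Lu and Chen [3] bound the loss caused by switching when rewards are bounded and both policies share one geometric Lyapunov function. Here the cost is unbounded and the two Lyapunov functions are unrelated. Convergence of truncated decision problems is treated by Sennott [4], and truncation errors for a fixed chain by Infanger and Glynn [5] and Glynn and Zheng [6].

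Our tools are classical. Bounding costs by a drift inequality is the method of [7, 8], and the exponential Lyapunov function is Hajek's [9]. Bounding a relative value function by travel times is familiar from [10], and locating its minimum among the cheap states is standard in the theory presented in [4]. A related pairing of two test functions appears for weakly coupled problems in [11]. From [1] we keep the idea of taking a root of the Lyapunov function. Our second example is a walk of the type studied by Lamperti [12].

### 1.2 Our Contributions

- We replace the excursion analysis by one drift inequality, checked in two cases (Lemma 2).
- We compare the truncated and true optima using only finite-state Bellman equations (Lemma 3).
- We obtain the episodic bound together with the time-average bound conjectured in [1, Eq. (2)] (Theorem 2).

Section 2 gives the model, and Section 3 the assumptions and the algorithm. Section 4 contains the analysis and Section 5 the counterexamples. Two routine arguments are in the appendices.

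## 2 System Model

The network is a Markov decision process $\mathcal M$ with state $Q_t$ in slot $t$.

- **States.** $S=\mathbb N^D$. We write $|x|=\max_i x_i$.
- **Actions.** The action set is finite.
- **Transitions.** Action $a$ has kernel $P_a$. In one slot each coordinate changes by at most an integer $W$.
- **Cost.** $c(x)=\sum_i x_i$, so $|x|\le c(x)\le D|x|$.

The optimal long-run expected average cost is $\rho^*$. For an integer $U$, the auxiliary system $\mathcal M_U$ replaces each next state $y$ by its coordinatewise minimum $y\wedge U$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $S_U$ | state space $\{0,\dots,U\}^D$ of $\mathcal M_U$ |
| $P^U_a$ | kernel of action $a$ in $\mathcal M_U$ |
| $\rho_U,\ \pi_U$ | optimal average cost and optimal policy of $\mathcal M_U$ |
| $\tilde P$ | kernel of $\pi_U$ in $\mathcal M_U$ |
| $P_0$ | kernel of the stabilizing policy $\pi_0$ in $\mathcal M$ |

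## 3 Our Approach

### 3.1 Overview

Episode $k$ has a random length, but it visits the learning region a fixed number $n_k$ of times. Costs are nonnegative, so its average cost is at most its total cost divided by $n_k$. It therefore suffices to bound an expected total cost.

For this we use the comparison inequality [7, Ch. 14]. Let $F,f,g\ge0$, and suppose $f+PF\le F+g$ at every state that a chain with kernel $P$ visits before a stopping time $\tau$. Then

$$
\mathbb E_x\sum_{t<\tau}f(Q_t)\le F(x)+\mathbb E_x\sum_{t<\tau}g(Q_t). \tag{2}
$$

To see this, telescope up to $\tau\wedge n$ and let $n\to\infty$.

Inside the learning region, our $F$ is the relative value function of $\mathcal M_U$ plus an exponential term. Outside, it is a constant plus the expected cost of returning. The contraction of the exponential term pays for every exit.

### 3.2 Assumptions

These are the four assumptions of [1]. The constants in the first three do not depend on $U$.

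**Assumption 1 (stabilizing policy).** There are $\Phi_0\ge0$ and $a_0,\alpha,\epsilon_0,B_0>0$ such that $\Phi_0(x)\le a_0|x|^\alpha$ on $S$, and $P_0\Phi_0(x)-\Phi_0(x)\le-\epsilon_0$ when $|x|\ge B_0$.

**Assumption 2 (auxiliary optimal policy).** There are $\beta\ge1$ and $b_1,b_2,B,\epsilon_1>0$ such that, for every $U$, some function $\Phi$ on $S_U$ satisfies:

1. $|x|^\beta\le\Phi(x)\le b_1|x|^\beta$;
2. $|\Phi(y)-\Phi(x)|\le b_2(|x|^{\beta-1}+|y|^{\beta-1})$ for each possible transition $x\to y$ of $\mathcal M_U$;
3. $\tilde P\Phi(x)-\Phi(x)\le-\epsilon_1|x|^{\beta-1}$ when $|x|\ge B$.

**Assumption 3 (communication).** There are $c_0,\gamma>0$ such that, for every $U$ and all $x,y\in S_U$, some policy of $\mathcal M_U$ moves from $x$ to $y$ in expected time at most $c_0\|x-y\|_1^\gamma$.

**Assumption 4 (error tolerance).** There is $\Delta p>0$ such that $\pi_U$ is the optimal policy of every model obtained from $\mathcal M_U$ by changing each transition law by at most $\Delta p$ in $\ell_1$.

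We use one standard fact about finite communicating decision processes [13, Chs. 8–9], which applies by Assumption 3. The optimal average cost is constant, there is a function $h_U$ with

$$
\rho_U+h_U=c+\min_aP^U_ah_U\quad\text{on }S_U, \tag{3}
$$

and any policy attaining the minimum is optimal. As in [1], "the" optimal policy $\pi_U$ thus attains the minimum in (3). We normalize $\min h_U=0$ and put

$$
\varphi=\Phi^{1/\beta},\quad \kappa=b_1^{1/\beta},\quad V=2b_2,\quad
\epsilon=\frac{\epsilon_1}{\beta\kappa^{\beta-1}},\quad
\theta=\frac{\epsilon}{V^2},\quad \lambda=e^{-\theta\epsilon/2}<1 .
$$

Note that $|x|\le\varphi(x)\le\kappa|x|$.

### 3.3 Algorithm

The learning region is $I=\{x\in S_U:\varphi(x)\le U-W\}$. A step from $I$ ends in $S_U$, so $P_a$ and $P_a^U$ agree at states of $I$.

Fix $L>0$ and $\ell\in(0,1]$. Episode $k$ of RL-QN runs as follows.

- With probability $\ell/\sqrt k$ it *explores*, using uniformly random actions on $S_U$ and $\pi_0$ elsewhere.
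- Otherwise it *exploits*. It solves the empirical model of $\mathcal M_U$, formed from all transitions $(x,a,y\wedge U)$ observed so far with $x\in S_U$. It uses the solution on $I$ and $\pi_0$ elsewhere.
- It ends after its $n_k$-th slot in $I$, where $n_k=\lceil L\sqrt k\rceil$.

Let $C_k$ be the total cost of the episode and $L_k'\ge n_k$ its length. Every episode after the first starts in $S_U$. Let $\pi^\dagger$ be the policy that uses $\pi_U$ on $I$ and $\pi_0$ elsewhere. Following [1], we take the chains of $\pi^\dagger$ and of the exploration policy to be irreducible.

## 4 Performance Analysis

Assumptions 1–4 are in force throughout. We take $U\ge W+\kappa B_0$, so that $I$ contains every state with $|x|<B_0$. By (2) and Assumption 1, the hitting time $\tau_I$ of $I$ has finite mean under $\pi_0$. The exploration chain, watched only while in $S_U$, is then a finite irreducible chain. Hence every episode ends almost surely.

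Define the cost of returning to $I$ by

$$
\Psi(x)=\mathbb E^{\pi_0}_x\sum_{t<\tau_I}c(Q_t),\qquad J_U=\max_{x\in S_U}\Psi(x).
$$

Then $\Psi=0$ on $I$, and $\Psi=c+P_0\Psi$ off $I$. If $J_U<\infty$, then $\Psi$ is finite everywhere. Indeed, by irreducibility of $\pi^\dagger$, each $x\notin I$ can be reached from some state of $S_U$ without meeting $I$.

### 4.1 Convergence to the Optimal Policy

**Theorem 1.** *The probability $\delta_k$ that episode $k$ does not use $\pi^\dagger$ tends to zero.*

*Proof.* Fix $x\in S_U$ and an action $a$. By irreducibility there are $m$ and $p>0$ such that, from any state of the finite set $S_U$, exploration plays $a$ at $x$ within $m$ slots with probability at least $p$. So for large $k$, whatever the past, episode $k$ samples $(x,a)$ with probability at least $p\ell/\sqrt k$.

These numbers have infinite sum, so every pair is sampled infinitely often almost surely. The successive outcomes at a pair are i.i.d., so the empirical model converges to $\mathcal M_U$ by the strong law. By Assumption 4, almost surely all but finitely many exploitation episodes use $\pi^\dagger$. Finally, the exploration probability tends to zero. ∎

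### 4.2 Gap to Optimum

We first record three estimates for the finite system. Let $\mu_U$ be any stationary law of $\tilde P$. Integrating (3) gives $\rho_U=\mu_U(c)$.

**Lemma 1.** *There are constants $b,M,R,C_1$, independent of $U$, such that*

1. $\tilde Pe^{\theta\varphi}\le\lambda e^{\theta\varphi}+b$;
2. $\mu_U(e^{\theta|x|})\le M$ *and* $\rho_U\le R$;
3. $0\le h_U\le H_U:=C_1U^2$.

*Proof.* The function $\varphi$ has bounded increments and negative drift, which gives the first two parts. The third holds because a minimizer of $h_U$ can be reached in expected time $O(U)$, at cost $O(U)$ per slot. Appendix A gives the calculations. ∎

The next lemma is the main step.

**Lemma 2.** *Suppose $J_U<\infty$. Let $P$ be the kernel of $\pi^\dagger$, and put*

$$
A=\frac{H_U+J_U}{1-\lambda},\qquad r=\rho_U+Ab\,e^{-\theta(U-W)}.
$$

*There is $F:S\to[0,\infty)$, with $F\le A$ on $S_U$, such that $c+PF\le F+r\mathbf 1_I$.*

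*Proof.* Let $G=e^{\theta(\varphi-U+W)}$, so that $G\le1$ on $I$ and $G>1$ on $S_U\setminus I$. Define

$$
F=\begin{cases}h_U+\lambda AG&\text{on }I,\\ H_U+\lambda A+\Psi&\text{off }I.\end{cases}
$$

Then $F\le H_U+\lambda A+\Psi$ everywhere. Hence, off $I$,

$$
c+PF\le H_U+\lambda A+c+P_0\Psi=F .
$$

On $S_U$ the same bound gives $F\le H_U+\lambda A+J_U=A$. It follows that $F\le h_U+AG$ on all of $S_U$: on $I$ because $\lambda<1$, and on $S_U\setminus I$ because $G>1$. At states of $I$ we have $P=\tilde P$, so (3) and Lemma 1(1) give

$$
c+PF\le c+\tilde Ph_U+A\tilde PG\le\rho_U+h_U+\lambda AG+Ab\,e^{-\theta(U-W)}=F+r. \qquad ∎
$$

It remains to compare $\rho_U$ with $\rho^*$.

**Lemma 3.** *If $U\ge R$, then $\rho_U\le\rho^*+MH_Ue^{-\theta U}$.*

*Proof.* Let $g_U$ equal $h_U$ on $S_U$ and $H_U$ elsewhere. For every state $x\in S$ and action $a$,

$$
c+P_ag_U-g_U\ge\rho_U-H_U\mathbf 1\{U<|x|\le U+W\}. \tag{4}
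$$

On $S_U$ this follows from (3), since $g_U(y)\ge h_U(y\wedge U)$. Off $S_U$ we have $c>U\ge\rho_U$, while $P_ag_U-g_U$ is at least $-H_U$ and vanishes when $|x|>U+W$.

Let $N>U$. Since $g_U(y\wedge N)=g_U(y)$, inequality (4) also holds in $\mathcal M_N$. Take $a=\pi_N(x)$ and integrate against $\mu_N$. Lemma 1(2) and Markov's inequality give

$$
\rho_N\ge\sigma:=\rho_U-MH_Ue^{-\theta U}\qquad\text{for all }N>U.
$$

Now write (4) at each level $N=U+1,\dots,n$, and average with weights $1/(N\Lambda)$, where $\Lambda=\sum_{N=U+1}^n1/N$. A state $x$ satisfies $N<|x|\le N+W$ for at most $W$ values of $N$, and for each of them $H_N/N=C_1N\le C_1c(x)$. So the weighted average $g$ of the functions $g_N$ satisfies

$$
\Big(1+\frac{C_1W}{\Lambda}\Big)c+P_ag-g\ge\sigma\qquad\text{for all }x,a .
$$

Since $g$ is bounded, the expected time average of $P_ag-g$ tends to zero under any policy. Thus $(1+C_1W/\Lambda)\rho^*\ge\sigma$. Letting $n\to\infty$ sends $\Lambda\to\infty$ and gives $\rho^*\ge\sigma$. ∎

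We can now prove the main result.

**Theorem 2.** *Under Assumptions 1–4 there is a constant $C$ such that, for all $U\ge\max\{R,\,W+\kappa B_0\}$,*

$$
\lim_{k\to\infty}\mathbb E\Big[\frac{C_k}{L_k'}\Big]\le\rho^*+C\,(U^2+J_U)\,e^{-\theta U}. \tag{5}
$$

*The same bound holds for $\limsup_{T\to\infty}\frac1T\mathbb E\sum_{t<T}c(Q_t)$. The limit in (5) equals the stationary mean backlog of $\pi^\dagger$, and it is finite if and only if $J_U$ is finite.*

*Proof.* We bound the upper limits here. Appendix B shows that the limit exists and proves the last sentence. We may assume $J_U<\infty$.

First, there is $K=K(U)<\infty$ such that, in any episode and from any state of $S_U$, the expected cost up to and including the first slot in $I$ is at most $K$. For exploitation, $J_U+DU$ will do. For exploration, the chain watched on $S_U$ reaches $I$ in a finite expected number of steps. Each step has conditional expected cost at most $DU+\max_{|y|\le U+W}\Psi(y)$.

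So for $k\ge2$, given its starting state and its policy, episode $k$ has expected cost at most $Kn_k$. If the policy is $\pi^\dagger$, then Lemma 2 and (2) give the bound $A+rn_k$. By Theorem 1,

$$
\mathbb EC_k\le A+(r+K\delta_k)n_k=(r+o(1))\,n_k. \tag{6}
$$

Since $L_k'\ge n_k$, we obtain $\limsup_k\mathbb E[C_k/L_k']\le r$.

For the time average, let $m$ be least with $n_1+\dots+n_m\ge T$. This sum is $(1+o(1))T$, and the first $T$ slots lie in the first $m$ episodes. Also $\mathbb EC_1<\infty$ for any initial state, because $\Psi$ is finite. Summing (6) gives $\mathbb E\sum_{t<T}c(Q_t)\le(r+o(1))T$.

Finally, Lemma 3 and the definition of $r$ give $r\le\rho^*+C(U^2+J_U)e^{-\theta U}$. ∎

### 4.3 Cost of an Excursion

We now recover the form (1). Condition (c) below is the estimate on which [1, Appendix B.2] relies. Conditions (a) and (b) can be read off from $\Phi_0$.

**Proposition 1.** *Suppose that one of the following holds:*

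- *(a) the drift in Assumption 1 is at most $-\epsilon_0|x|$ for $|x|\ge B_0$;*
- *(b) $\Phi_0$ has bounded increments under $\pi_0$;*
- *(c) $\max_{x\in S_U}\mathbb E_x^{\pi_0}\tau_I^2=O(U^{2\alpha})$.*

*Then $J_U=O(U^{1+2\alpha})$. Both gaps in Theorem 2 are $O(U^{1+2\alpha}e^{-\theta U})$, and hence $O(U^{1+\max\{2\alpha,\gamma\}}e^{-\theta U})$.*

*Proof.* Reaching $\{|y|<B_0\}$ from $x$ takes at least $(|x|-B_0)/W$ slots, so (2) gives $\Phi_0(x)\ge\epsilon_0(|x|-B_0)/W$. In particular $\alpha\ge1$, so $U^2\le U^{1+2\alpha}$.

Under (a), inequality (2) gives $\Psi\le D\Phi_0/\epsilon_0$. Under (b), for large $|x|$,

$$
P_0\Phi_0^2-\Phi_0^2\le-2\epsilon_0\Phi_0+O(1)\le-\epsilon_0^2|x|/W,
$$

so for large $U$ the same argument applies to $\Phi_0^2$. Under (c), use

$$
\Psi(x)\le\mathbb E_x^{\pi_0}\big[\tau_I\,D(U+W\tau_I)\big]\le D(U+W)\,\mathbb E_x^{\pi_0}\tau_I^2\qquad(x\in S_U). \qquad ∎
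$$

The longest-queue and switch policies used in the experiments of [1] satisfy (a), with their usual quadratic Lyapunov functions. The fixed-path routing policy satisfies (b), with $\Phi_0=c$.

Nothing is lost in the rate. With the drift $\epsilon$, the recursion in [1, Appendix C] gives the exponent $\log(1+\epsilon/V')/(2V')$, where $V'\ge2^\beta b_2/\beta\ge0.94V$. This is at most $\epsilon/(2V'^2)$, which is less than $\theta$.

## 5 Examples

Both counterexamples to the literal statement (1) use one queue and three actions. In state $x$ the queue grows by one with probability $1/3$, $s(x)$ or $2/3$, according to the action, where $1/3<s(x)<1/2$. Otherwise it moves to $\max\{x-1,0\}$. The policy $\pi_0$ always takes the second action. Every stationary policy is irreducible. By monotone coupling, always taking the first action is optimal in $\mathcal M$. Its stationary law is proportional to $2^{-x}$, so $\rho^*=1$.

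In $\mathcal M_U$, let $\mu$, $\rho$ and $h$ be the stationary law, average cost and relative value function of the first action. Summing Poisson's equation against $\mu$ over $y\le x$ gives

$$
\tfrac13\mu(x)\big(h(x+1)-h(x)\big)=\sum_{y\le x}\mu(y)(\rho-y)>0\qquad(x<U).
$$

So $h$ is strictly increasing, and the first action is the unique minimizer in (3) at every state. By irreducibility, each of the finitely many other deterministic stationary policies is strictly worse. This persists under small changes of the kernel, which proves Assumption 4.

Assumption 2 holds with $\Phi(x)=x$ and $\beta=1$, so $I=\{0,\dots,U-1\}$. Assumption 3 holds with $c_0=3$ and $\gamma=1$, using the first action to go down and the third to go up.

By detailed balance, the stationary law $\nu$ of $\pi^\dagger$ is proportional to $w$, where

$$
w(x)=2^{-x}\ \ (x<U),\qquad w(U)=\frac{w(U-1)}{3(1-s(U))},\qquad \frac{w(x+1)}{w(x)}=\frac{s(x)}{1-s(x+1)}\ \ (x\ge U).
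$$

Once Assumption 1 is checked, Theorem 2 identifies the left side of (1) as $\nu(c)$.

### 5.1 The Rate Depends on the Network

Take $s(x)=2/5$. Assumption 1 holds with $\Phi_0(x)=x$. We have $w(x)\ge2^{-x}$ for all $x$, $w(U)=\frac{10}9 2^{-U}$, and $\sum_xw(x)\le3$. Since $\sum_{x\ge0}(x-1)2^{-x}=0$,

$$
\nu(c)-\rho^*=\frac{\sum_{x\ge U}(x-1)(w(x)-2^{-x})}{\sum_xw(x)}\ge\frac{U-1}{27}\,2^{-U}.
$$

No polynomial multiple of $e^{-U}$ bounds this.

### 5.2 Assumption 1 Does Not Bound the Excursion Cost

Take $s(x)=(x+3)/(2x+8)$. For $x\ge5$, the function $\Phi_0(x)=x^2$ has drift $(4-x)/(x+4)\le-1/9$, so Assumption 1 holds. For $x\ge U$,

$$
\frac{w(x+1)}{w(x)}=\frac{(x+3)(x+5)}{(x+4)(x+6)},\qquad\text{so}\qquad w(x)\propto\frac1{(x+3)(x+5)} .
$$

Hence $\nu(c)=\infty$. The left side of (1) is infinite for every large $U$, although all four assumptions hold.

The step of [1] that fails is the bound on $\mathbb E\tau_I^2$ in its Appendix B.2. The moment inequality used there needs a bound on $\mathbb E_x\tau_I$ that is uniform over all $x\notin I$, and Assumption 1 does not provide one.

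## 6 Conclusion

The optimality gap of RL-QN follows from two extensions of the auxiliary relative value function to the whole state space. One bounds the cost of the switching policy from above, and the other bounds the cost of every policy from below. Our treatment of learning is qualitative, and we have not addressed finite-time bounds with a threshold that grows over time.

## Appendix A. Proof of Lemma 1

**Part 1.** For a transition $x\to y$, let $u\ge v$ be the two values $\varphi(x),\varphi(y)$. Since $|x|,|y|\le u$, Assumption 2 gives

$$
(u-v)u^{\beta-1}\le u^\beta-v^\beta\le2b_2u^{\beta-1}.
$$

Thus $|\varphi(y)-\varphi(x)|\le V$. For $|x|\ge B$, concavity of $t^{1/\beta}$ gives

$$
\tilde P\varphi-\varphi\le\frac{\tilde P\Phi-\Phi}{\beta\varphi^{\beta-1}}\le-\epsilon. \tag{7}
$$

Hoeffding's lemma [14] states that $\mathbb Ee^{\theta X}\le e^{\theta\mathbb EX+\theta^2V^2/2}$ when $|X|\le V$. So $\tilde Pe^{\theta\varphi}\le\lambda e^{\theta\varphi}$ for $|x|\ge B$. For $|x|<B$ we have $\tilde Pe^{\theta\varphi}\le b:=e^{\theta(\kappa B+V)}$.

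**Part 2.** Integrating Part 1 against $\mu_U$ gives $\mu_U(e^{\theta\varphi})\le M:=b/(1-\lambda)$. Since $|x|\le\varphi(x)$ and $c(x)\le De^{\theta|x|}/\theta$, both claims follow with $R=DM/\theta$.

**Part 3.** Choose $z$ with $h_U(z)=0$. Equation (3) at $z$ gives $c(z)\le\rho_U\le R$. Starting from any $x\in S_U$, follow $\pi_U$ until reaching a state $y$ with $|y|<B$, and then go to $z$ using Assumption 3. By (2) and (7), the total time $\tau$ satisfies

$$
\mathbb E\tau\le\kappa U/\epsilon+c_0(DB+R)^\gamma .
$$

By (3), $h_U\le DU+P^U_ah_U$ for every action $a$. Since $h_U$ is bounded, optional stopping gives $h_U(x)\le DU\,\mathbb E\tau\le C_1U^2$. ∎

## Appendix B. The Limit in Theorem 2

The chain of $\pi^\dagger$ is irreducible and returns to the finite set $I$ in finite mean time, so it has a stationary law $\nu$. Start it at $x\in S_U$, and let $Z_n$ be its average cost through the $n$-th slot in $I$. The ergodic theorem gives $Z_n\to\nu(c)$ almost surely. Given that episode $k$ starts at $x$ and uses $\pi^\dagger$, the ratio $C_k/L'_k$ has the law of $Z_{n_k}$.

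Suppose $\nu(c)=\infty$. Fatou's lemma, finiteness of $S_U$ and Theorem 1 give $\mathbb E[C_k/L_k']\to\infty$. By (6), this forces $J_U=\infty$.

Suppose $\nu(c)<\infty$. A cycle from $0\in I$ back to $0$ has finite expected cost $\nu(c)/\nu(0)$, and visits any given state with positive probability. Hence $J_U<\infty$. Let $Y_j$ be the cost incurred after the $(j-1)$-th slot in $I$, through the $j$-th. The law of each $Y_j$ is a mixture of the same finitely many integrable laws, one for each starting state in $S_U$. So the $Y_j$ are uniformly integrable, and so are the variables $Z_n\le(Y_1+\dots+Y_n)/n$. Therefore $\mathbb E_xZ_n\to\nu(c)$ for each $x\in S_U$. Episodes using another policy contribute at most $K\delta_k\to0$, so $\mathbb E[C_k/L_k']\to\nu(c)$. ∎
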